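# Bertsekas' Small-Label-First Strategy with Random Arc Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the small-label-first strategy for the shortest path problem when the arc lengths are independent random variables. For each fixed $\alpha\in(0,1]$ we construct acyclic networks with $n$ nodes and fixed successor lists on which, with lengths uniform on $[-\alpha,1]$, the strategy makes at least $2^{n^c}$ node scans with probability tending to 1. Here $c>0$ is a constant. If instead the lengths lie in $[0,1]$ and have densities at most $\phi$, the expected running time is $O(\phi\Delta n^2m)$ on every network with $m$ arcs and maximum in-degree $\Delta$, whatever the order in which successors are examined.

**Key words:** Shortest Path Problem; Labeling Algorithm; Average-case Complexity; Smoothed Analysis

---

Consider a directed network $G=(N,A)$ with $n$ nodes, $m$ arcs and arc lengths $d_{ij}$, in which the successors of each node are listed in some order. A labeling algorithm keeps a label $d_i$ for each node and a queue $Q$. Initially the origin has label 0 and is alone in $Q$, and all other labels are infinite. While $Q$ is nonempty, its top node $i$ is removed and *scanned*: each successor $j$ with $d_j>d_i+d_{ij}$ receives, in turn, the label $d_i+d_{ij}$, and enters $Q$ unless it is already there. Bertsekas' *Small Label First* (**SLF**) strategy [1] fixes the place of entry:

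> An entering node goes to the top if $Q$ is empty or if its label does not exceed that of the top node. Otherwise it goes to the bottom.

We divide a run into *passes* $0,1,2,\ldots$. A pass ends when, after a scan, every node of $Q$ has been put at the bottom during that pass. Thus a node put at the top is scanned in the current pass, and a node put at the bottom is scanned in the next.

The strategy performs very well in experiments [1, 2]. Chen and Powell [3] showed that its worst case is nevertheless exponential, using geometrically decreasing lengths and an unfavorable successor order. They also showed that, for nonnegative lengths, examining the shortest arc first gives the bound $O(n^2m)$. Their experiments found no practical difference between the two versions. This suggests that bad behavior needs carefully chosen lengths and should disappear when the lengths are random or perturbed, as in the smoothed analysis of Spielman and Teng [10].

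We show that the answer depends on the signs of the lengths. With nonnegative random lengths of bounded density, **SLF** has polynomial expected running time on every network. With uniform lengths on $[-\alpha,1]$, it can need $2^{n^c}$ scans on an acyclic network that is fixed before the lengths are drawn. In the second case the algorithm itself assembles a worst-case instance out of the random lengths.

We know of no earlier probabilistic analysis of **SLF**. For other label correcting algorithms, Meyer [7] and Meyer, Negoescu and Weichert [8] constructed bad networks for uniform lengths on $[0,1]$. Their lower bounds are polynomial, reaching $\Omega(n^2)$ for Bellman-Ford on sparse networks. Michel and Scott [9] used subset sums of random weights to show that a local search method for Max-Cut has executions of length $2^{\Omega(\sqrt n)}$. Those executions are chosen with knowledge of the weights, whereas the run of **SLF** leaves nothing to choose. Disser and Skutella [4] showed that the simplex method implicitly solves NP-hard problems when its data are chosen exactly. We prove an analogous property of **SLF** (Lemma 3) and use it to make the algorithm produce such data for itself.

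Section 1 gives the lower bound and Section 2 the upper bound. Section 3 concludes, and the Appendix contains the proofs of three lemmas.

## 1 A Random Example Requiring Superpolynomial Time

Fix $\alpha\in(0,1]$. In this section $k$ is a large integer, and *polynomial* means bounded by a polynomial in $k$ that may depend on $\alpha$. A *sink* is a node without successors.

The plan is as follows. On a subnetwork whose lengths are correct to about $2j$ bits, **SLF** can solve subset sum problems with $2j$ items. Such solutions suffice to measure and adjust other lengths to about $3j$ bits. This produces a larger solver, and the process repeats. Lemmas 1 and 2 show that a single run of **SLF** can carry out an adaptive plan of this kind.

Let $H$ be an acyclic network with a root $r$ that has no predecessor. A *trial* deletes some nodes other than $r$ and runs **SLF** from $r$ on the rest. The trial *jams* if some node is put at the bottom of the queue, and is *clean* otherwise. A *program* is a sequence of trials. In trial $t$, each node $v\ne r$ is either kept, or is deleted exactly when a specified earlier trial $s(t,v)$ has jammed.

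**Lemma 1.** Let $H$ and a program for it have polynomial size. There is an acyclic network $G$ of polynomial size, containing $H$, with the following property. Give the arcs of $H$ any lengths in $[-\alpha,1]$, and give the other arcs independent uniform lengths on $[-\alpha,1]$. Then, with probability at least $1-1/k$, **SLF** makes at least as many scans on $G$ as in any clean trial of the program.

**Proof:** See the Appendix. □

A *template* is an acyclic rooted network whose nodes can be ordered so that each is adjacent to at most three earlier ones. Each arc has an interval, called its *window*, and the lengths are drawn independently and uniformly from the windows. A *procedure* is a deterministic algorithm that receives estimates of the lengths and then performs trials on the template, learning of each only whether it jams. The scans inside a trial do not count toward its running time.

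**Lemma 2.** Let $R$ be polynomial. Suppose a template has at most $R$ nodes, and its windows lie in $[-R,R]$ and have width at least $1/R$. Suppose that, with probability at least $1-1/k$, the lengths are such that a given polynomial-time procedure performs a clean trial with at least $Z$ scans whenever its estimates have errors at most $1/R$. Then there is an acyclic network of polynomial size on which, with independent uniform lengths on $[-\alpha,1]$, **SLF** makes at least $Z$ scans with probability at least $1-3/k$.

**Proof:** Multiply all windows by $\alpha/R$, which changes no trial. Form $H$ from $K_1$ copies of each template node, joining every copy of $u$ to every copy of $v$ whenever $(u,v)$ is an arc. Successors keep the order they have in the template. Give each copy $u$ a path $(r,r_u,u)$ from a new root $r$, and $K_2$ private sinks, listed first. Finally add a path $(r,a,b)$ and $K_2$ private sinks of $b$.

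With probability $1-1/K_2!$, the arcs leaving $b$ are not listed in nonincreasing order of length. Then every trial that keeps $a$, $b$ and the sinks of $b$ jams. In particular the first trial of any program jams, so later trials can delete nodes unconditionally.

Now delete everything except $r$, $a$, $b$ and the sinks of $b$. Delete $a$ too if trial $s$ jammed, and $b$ if trial $s'$ jammed. This trial jams exactly when neither $s$ nor $s'$ did, so it is a NOR gate. A polynomial-time algorithm that performs trials on $H$ can be written as a polynomial-size circuit, with any needed constants built in. Hence it can be written as a program.

Let $(u,v)$ be an arc between copies and $\sigma$ a private sink of $u$. The trial on $\{r,r_u,u,\sigma,v\}$ jams exactly when $d_{u\sigma}<d_{uv}$. By Hoeffding's inequality, the fraction of sinks for which it jams determines $d_{uv}$ within $K_2^{-1/3}$, except with probability $\exp(-\Omega(K_2^{1/3}))$.

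Go through the template nodes in the order given by the definition. For each, choose the first copy whose arcs to and from the copies already chosen have lengths in their windows. A copy qualifies with probability at least $(\alpha/2R^2)^3$, so a polynomial $K_1$ makes failure unlikely. Different steps inspect different arcs. Therefore, given the choices, the chosen arcs are independent and uniform on their windows.

Take $K_2$ polynomial and so large that the estimates have errors at most $\alpha/R^2$ and place every length on the correct side of both ends of its window. All the failure probabilities so far can be made to total at most $1/k$. Our algorithm makes the above choices from the estimates. It then runs the procedure on the chosen copies, entering the copy of the template's root from $r$. Lemma 1 completes the proof. □

Let $SS_j$ be the following problem: given $a_1,\ldots,a_{2j}$ and $b$ modulo $2^j$, does some subset of the $a_i$ have sum $b$?

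**Lemma 3.** For each $j$ there is an acyclic network $M_j$ with $j^{O(1)}$ nodes and lengths in $[-1,1]$, with the following property. Each instance of $SS_j$ determines a trial on $M_j$ that jams if the answer is yes, and is clean with at least $4^j$ scans if the answer is no. The network and the trial can be computed in time $j^{O(1)}$. All this remains true if each length is changed by at most $\theta_j=4^{-j}/j^{O(1)}$.

**Proof:** See the Appendix. □

We now build a template in which the lengths of the $M_j$ can be adjusted. An arc is *random* if its window is $[-1,1]$. Every other arc has a window $[a,a+\eta]$, where the *nominal length* $a$ is 0 unless stated otherwise.

A *diamond* consists of two two-arc paths with common ends, called *off* and *on*. Its *gain* is the length of the on path minus that of the off path. In a chain of diamonds, a *setting* selects one path of each diamond, and the other middle nodes are deleted. The *value* of a setting is the total gain of the diamonds that are on.

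Put $B=(2k+1)^3$, and let $J$ be the least power of 2 with $J\ge B+15$. A *dial* is a chain made of the following diamonds:

- $J$ *coarse* diamonds of nominal gain $1$, and $J$ of nominal gain $-1$;
- $K$ *groups* of $B+1$ diamonds, each diamond having one random arc on its on path.

The polynomial $K$ and a constant $j_0$ are fixed below. Call the nodes of $M_{j_0},\ldots,M_k$ *machine nodes*. Let $\Psi$ be ten times the total number of machine nodes and diamonds in the following template.

1. The root $o$ has an arc to a sink $\sigma$, and then an arc of nominal length $-\Psi$ to the *ruler*. The ruler is a *unit* diamond of nominal gain 8 followed by four dials. It ends at a node $e$.
2. Each machine node $u$ has an entrance path $(e,e_u,u)$ with nominal lengths $0$ and $\Psi-6$.
3. Suppose $u$ has successors $v_1,\ldots,v_h$ in its network $M_j$, where $h\ge1$. In the template, $u$ has a single outgoing arc, of nominal length $-\Psi$, leading to a chain of $h$ dials. The last node of the $i$-th dial has an arc of nominal length $\Psi+2$ to $v_i$, listed first.

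Ordering the machine nodes first and the other nodes topologically shows that this is a template.

For the analysis, condition on all arcs that are not random. Rescale all lengths by the factor $1+O(\eta)$ that makes the unit gain exactly 8. This changes no trial. Choose $1/\eta$ polynomial and so large that the narrow windows and the rescaling together can move the lengths by less than $1/100$ in total. The gains in the groups are then independent, and each is uniform on an interval close to $[-1,1]$.

For $j_0\le j\le k$ put
$$\rho_j=8^{-j},\qquad \varepsilon_j=\frac{\rho_j}{32J},\qquad \gamma_j=\frac{\varepsilon_j}{256}.$$
A *target* at stage $j$ is a multiple of $\gamma_j$ in $[-12,12]$.

**Lemma 4.** Let $j_0$ be a sufficiently large constant. There are a polynomial $K$ and a polynomial-time algorithm such that each dial, with probability at least $1-2^{-k}$, has the following property for all stages $j$ and all targets $t$. Given an oracle for $SS_j$ and any estimates of the gains with errors at most $2\varepsilon_j$, the algorithm produces a list of settings, one of which has value within $\gamma_j$ of $t$. Each listed setting has at most $2J$ diamonds on.

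**Proof:** See the Appendix. □

We use two kinds of trials on the template.

*Tests.* A *probe* is an entrance path $(e,e_u,u)$, possibly continued through the first $i$ dials of $u$ to $v_i$ with at most one diamond on. A test keeps only $o$, $\sigma$, a path through the ruler, and a probe. The sink $\sigma$ enters $Q$ first, and the algorithm then follows a single path. The nodes of this path after $o$, other than machine nodes, have labels far below that of $\sigma$. Also, $v_i$ gets a larger label than $u$. So the test jams exactly when the whole path is longer than $d_{o\sigma}$.

Define the *value* of a probe as the length of this path minus $d_{o\sigma}$ when all ruler diamonds are off. A test then reveals whether
$$\text{value of the probe}+\text{value of the ruler setting}>0 .$$

Fix one probe that is just an entrance path, and let $p\approx-6$ be its value. The *basic quantities* are the values of all probes, together with the numbers $p+x$, where $x$ is the gain of a diamond in one of the ruler's dials. They lie in $(-7.5,-2.5)$. Every gain in a dial is a difference of two basic quantities. So is the length $\bar d_{uv_i}\approx2$ of the path from $u$ to $v_i$ with all diamonds off.

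*Machine runs.* Fix a setting of each dial belonging to $M_j$. The *effective length* of $(u,v_i)$ is $\bar d_{uv_i}$ plus the values of the first $i$ dials of $u$. Suppose the effective lengths lie in $[-2,2]$. Keep $o$, a path through the ruler, the entrance to the root of $M_j$, some nodes of $M_j$, and the selected paths through their chains. Delete everything else, including $\sigma$.

By the choice of $\Psi$, the nodes of a chain have smaller labels than all machine nodes in $Q$. So each scan of $u$ is followed at once by the scans of its chain. These examine $v_1,\ldots,v_h$ in order, with only machine nodes in $Q$ at those moments. Hence the trial reproduces the corresponding trial on $M_j$ with the effective lengths.

**Lemma 5.** Suppose all dials have the property in Lemma 4, and let $j_0\le j<k$. Given all basic quantities within $\varepsilon_j$ and an oracle for $SS_j$, a polynomial-time procedure can

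(1) set the dials of $M_{j+1}$ so that its effective lengths are within $|M_{j+1}|\rho_j$ of the lengths in Lemma 3, where $|M_{j+1}|$ is its number of nodes;

(2) find all basic quantities within $\varepsilon_{j+1}$.

**Proof:** We drop the subscript $j$. All gains are known within $2\varepsilon$, so Lemma 4 applies.

(1) The estimated value of a listed setting is wrong by at most $4J\varepsilon=\rho/8$. Given a real number in $[-4,4]$, round it to a target and take the listed setting whose estimated value is closest. Its true value is within $\rho/2$ of the given number.

Let $g_i$ be the required length of $(u,v_i)$ minus the estimate of $\bar d_{uv_i}$, and let $g_0=0$. Set the $i$-th dial of $u$ to approximately $g_i-g_{i-1}$. The effective length of $(u,v_i)$ is then wrong by at most $i\rho/2+2\varepsilon$.

(2) Let $z$ be a basic quantity, and let $\tilde z$ and $\tilde p$ be the estimates of $z$ and $p$. Number as $1,2,3$ three of the ruler's dials that play no part in $z$. We use a doubling argument of the kind introduced by Hyers [6].

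For $t\in[0,8)$ write $t^*=2t \bmod 8$. Call $t$ *useful* if it is obtained from a multiple of $\gamma$ within $2\varepsilon$ of $-\tilde z$ by applying $t\mapsto t^*$ zero or more times. Since $\gamma$ is a power of 2, each such sequence reaches 0 within $\log_2(8/\gamma)$ steps.

For each of the three dials, form the lists of Lemma 4 for all targets within $2\varepsilon$ of $t$, $-\tilde p-t$ or $-\tilde p-2t$, with $t$ useful. Include the setting with all diamonds off. Perform all tests of the forms
$$z+A_1>0,\qquad p+\beta+A_1+A_2+A_3>0,$$
where $A_i$ is the value of a listed setting of dial $i$, and $\beta\in\{0,8\}$ comes from the unit diamond. There are polynomially many tests.

Regard their outcomes as linear inequalities in the unknowns $z$, $p$ and $A_i$, with all-off settings having value 0. The true values satisfy this system, so linear programming finds some solution. Let $z'$ be the value it gives to $z$. We show that $|z'-z|\le22\gamma$.

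For each target $t$ used above, choose a listed setting of dial $i$ whose true value is within $\gamma$ of $t$, taking the all-off setting for $t=0$. Let $f_i(t)$ be its value in our solution. We claim that
$$a+a'+\beta\ge c+c'+\beta'+10\gamma\ \Longrightarrow\ f_1(a)+f_2(a')+\beta>f_1(c)+f_2(c')+\beta' \tag{1}$$
in the applications below.

Indeed, let $\hat p$ be the multiple of $\gamma$ nearest to $p$, and set dial 3 to the target $-\hat p-(c+c'+\beta'+5\gamma)$. The test with $(a,a',\beta)$ has a positive true total, and the test with $(c,c',\beta')$ has a negative one. Our solution respects both outcomes, which gives (1). Since $\varepsilon=256\gamma$, all targets needed below are among those listed.

Let $t$ be useful and $\beta=2t-t^*$. By (1),
$$f_1(t+20\gamma)>f_2(t+10\gamma),\qquad f_1(t+20\gamma)+f_2(t+10\gamma)>f_1(t^*+20\gamma)+\beta .$$
So $F(t)=f_1(t+20\gamma)-t$ satisfies $2F(t)>F(t^*)$. Taking $t=0$ gives $F(0)>0$. Working back from 0 gives $F(t)>0$ for every useful $t$. The same argument with $-\gamma$ in place of $\gamma$ reverses the inequalities. Thus
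$$f_1(t-20\gamma)<t<f_1(t+20\gamma). \tag{2}$$

Let $t$ be the largest multiple of $\gamma$ with $t\le-z-21\gamma$. It is useful, and the test of $z$ with dial 1 at target $t+20\gamma$ has a nonpositive total. By (2), $z'\le-f_1(t+20\gamma)<-t\le z+22\gamma$. Taking the smallest multiple $t>-z+21\gamma$ and the target $t-20\gamma$ gives $z'\ge z-22\gamma$ in the same way.

Finally, round $z'$ to a multiple of $\gamma$. The error is less than $32\gamma=\varepsilon_{j+1}$. □

**Theorem 6.** For every $\alpha\in(0,1]$ there are a constant $c>0$ and acyclic networks $G_n$, with $n$ nodes and fixed successor lists, such that the following holds. If the arc lengths are independent and uniform on $[-\alpha,1]$, then with probability $1-O(n^{-c})$ the **SLF** strategy makes at least $2^{n^c}$ scans on $G_n$.

**Proof:** Choose the constant $j_0$ so large that Lemma 4 holds and $|M_{j+1}|8^{-j}\le\theta_{j+1}$ for all $j\ge j_0$. This is possible because $\theta_j=4^{-j}/j^{O(1)}$. The number of dials is polynomial, so with probability at least $1-1/k$ all of them have the property in Lemma 4.

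Consider the following procedure. Since $1/\varepsilon_{j_0}$ is polynomial, initial estimates with errors at most $1/R$ give all basic quantities within $\varepsilon_{j_0}$, for a suitable polynomial $R$. The problem $SS_{j_0}$ has constant size and is solved by enumeration. Apply Lemma 5 for $j=j_0,\ldots,k-1$. At each stage, part (2) supplies the estimates for the next stage. Part (1) and Lemma 3 supply its oracle, in the form of machine runs on $M_{j+1}$.

At the end, run $M_k$ on the instance $a_1=\cdots=a_{2k}=0$, $b=1$. This trial is clean and has at least $4^k$ scans.

By Lemma 2, there is an acyclic network of polynomial size on which **SLF** makes at least $4^k$ scans with probability at least $1-3/k$. Take $k=\lfloor n^c\rfloor$ for a small enough $c$, and add isolated nodes to reach $n$. □

## 2 A Polynomial Bound for Nonnegative Lengths

In this section the network is arbitrary and the lengths lie in $[0,C]$. Successors may be examined in any order, which may depend on the lengths and change from scan to scan.

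The *parent* of a scan of $v$ is the scan that last lowered $d_v$ before it. Labels do not decrease from parent to child, while successive scans of one node have strictly decreasing labels. So a chain of parents traces a simple path, and all finite labels are at most $(n-1)C$.

A *stay* of a node lasts from an entry into $Q$ until the next removal. Its *drop* is the amount by which the label falls after entry. Fix $\delta>0$. Call a scan *special* if it is the first scan, or if it ends a stay that began at the bottom of $Q$ or has drop at least $\delta$. An *epoch* consists of a special scan and all later scans before the next special one.

**Lemma 7.** Suppose a node $v$ is scanned at times $t_1<t_2$ in the same epoch. Then the parent of scan $t_2$ belongs to this epoch, and it lowers $d_v$ through an arc $(u,v)$ with $d_{uv}<\delta$.

**Proof:** Write $d_i(t)$ for the label of $i$ at the start of scan $t$. Since $d_v(t_2)<d_v(t_1)$, the parent of scan $t_2$ is not earlier than $t_1$. Follow parents back to the earliest ancestor $t\ge t_1$, and let $w$ be the node scanned at time $t$. As lengths are nonnegative,
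$$d_w(t)+d_{uv}\le d_v(t_2)<d_v(t_1). \tag{3}$$
Hence $t\ne t_1$, so $t_1<t<t_2$ and scan $t$ is not special.

The node $w$ received the label $d_w(t)$ before time $t_1$. It was therefore waiting in $Q$ behind $v$ just before scan $t_1$. Since $w$ entered at the top, so did every node then in front of it. Each of these nodes, on entry, had a label no larger than that of the node immediately behind it. As labels only decrease, the entry label of $v$ is at most the entry label of $w$.

The drop of $w$ is less than $\delta$, so $d_v(t_1)<d_w(t)+\delta$. Together with (3), this gives $d_{uv}<\delta$. □

**Theorem 8.** Let all lengths lie in $[0,C]$, and let $\delta>0$. Let $P_\delta(v)$ count the simple paths ending at $v$ whose arcs are all shorter than $\delta$, including the path with no arcs. Then **SLF** scans $v$ at most $n^2(1+C/\delta)P_\delta(v)$ times.

**Proof:** A node with the smallest label in $Q$ at the start of a pass never gets a smaller one. It is scanned in that pass and never returns. So there are at most $n$ passes, and at most $n(n-1)$ scans end stays that began at the bottom. The drops of any one node total at most $(n-1)C$. Hence there are at most $n^2(1+C/\delta)$ epochs.

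Fix an epoch and a scan of $v$ in it. Follow parents until reaching a scan that is the first scan of its node in this epoch. By Lemma 7 we remain in the epoch and trace one of the paths counted by $P_\delta(v)$. The epoch and this path determine the label of $v$. Different scans of $v$ have different labels, so the epoch contains at most $P_\delta(v)$ of them. □

**Corollary 9.** (1) If all lengths lie in $[\delta,C]$ with $\delta>0$, then **SLF** runs in time $O(n^2mC/\delta)$.

(2) Suppose the lengths are independent, lie in $[0,1]$ and have densities at most $\phi$. If every in-degree is at most $\Delta$, then the expected running time is $O(\phi\Delta n^2m)$.

**Proof:** In case (1), $P_\delta(v)=1$. In case (2), take $\delta=1/(2\phi\Delta)$. At most $\Delta^i$ simple paths with $i$ arcs end at $v$, and each is counted with probability at most $(\phi\delta)^i$. Thus $E[P_\delta(v)]\le2$, and $v$ is scanned at most $6\phi\Delta n^2$ times in expectation. In both cases, multiply by the cost of scanning $v$ and sum over the reachable nodes. □

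## 3 Conclusion

For positive lengths, Corollary 9 shows that the exponential spread of the lengths in the example of Chen and Powell is necessary. When $\phi$ and the in-degrees are bounded, the unmodified strategy meets in expectation the bound $O(n^2m)$ that they obtain by sorting the arcs. Theorem 6 shows that randomness gives no polynomial guarantee once a fixed positive fraction of the lengths may be negative, even without cycles.

The lower bound concerns specially built networks, and its exponent $c$ is small. It also needs lengths of high precision, since with integer lengths of absolute value at most $C$ each node is scanned $O(nC)$ times. However, $O(m)$ bits suffice. With high probability any two paths differ in length by more than $2^{-3m}$, so rounding to $4m$ bits does not change the run.

We do not know the best value of $c$, whether Theorem 6 holds when the successor lists are also shuffled at random, or whether the factor $\Delta$ in Corollary 9 can be removed.

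## Appendix

**Proof of Lemma 1:** Let $H$ have $h$ nodes and the program $T$ trials. We surround $H$ by long chains of nodes that act as clocks. In trial $t$, a node is deleted by making it wait at the bottom of $Q$. The outcome of the trial is recorded by letting one clock gain a pass.

*Construction.* A *link* is a set of disjoint two-arc paths with common ends, as in the gadgets of Meyer [7]. Its length is that of its shortest path. A *narrow* link has one path and expected length $\nu=1-\alpha\ge0$. A *wide* link has a constant number of paths, chosen so that its expected length $-\mu$ is negative.

Let $g$ be a large polynomial and $U=(\mu+\nu)g$. Let $\tau$ be the least even integer with $\mu\tau\ge20U$. Put $p_t=t\tau$ and $\Lambda_t=-\mu p_t/2$. Then $\tau\ge20g$ and $\Lambda_{t+1}\le\Lambda_t-10U$.

A *line* is a chain of links starting at the origin. The *depth* of one of its nodes is the number of arcs leading to it from the origin. There are four lines for each trial, as in Table 1. They leave the origin in the order $X_1,S_1,F_1,L_1,X_2,\ldots$, and all links not listed as narrow are wide.

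| Line | Ends at depth | Narrow links | Level near depth $p_t$ |
|---|---|---|---|
| $X_t$ | $p_{T+1}$ | the first $g$, and the $g$ following depth $p_t$ | $\Lambda_t+U$ |
| $S_t$ | $p_t$, then an arc to $r$ | the first $2g$ | $\Lambda_t+2U$ |
| $F_t$ | $p_t$, then an arc to a new sink | the first $3g$ | $\Lambda_t+3U$ |
| $L_t$ | $p_t+2$ | none | $\Lambda_t$ |

Table 1: The lines for trial $t$

For $s<t$, the level of $X_s$ near depth $p_t$ is $\Lambda_t+2U$. Let $x_t$ be the node of $X_t$ at depth $p_t+2$. Whenever $s(t,v)=s$, add an arc to $v$ from the node of $X_s$ at depth $p_t+2$.

Finally, consider each node outside $H$ that has a successor and is not one of the $x_t$. Give it polynomially many private sinks, called *guards*, listed first. A guard counts as part of its predecessor's line. This completes $G$, which is acyclic.

We choose $g$ so that $h+3\le U/20$ and $h+3\le\tau$. With $g$ and then the number of guards large enough, the following hold with probability at least $1-1/k$.

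(a) The shortest arc leaving each guarded node leads to a guard.

(b) For each $t$, the nodes of depths $p_t$ to $p_t+3$ on the four lines of trial $t$, and on the lines $X_s$ with $s<t$, have distances from the origin within $U/10$ of the stated levels.

Statement (a) follows from symmetry and a union bound. In (b), each distance is, up to a constant, a sum of $O(gT)$ independent link lengths. By Hoeffding's inequality it fails with probability $\exp(-\Omega(g/T))$.

*The lines.* When a guarded node is first scanned, its guards are examined first. After that, the top label is at most the smallest guard label. By (a), any other successor that enters $Q$ goes to the bottom.

It follows by induction on the passes that each node outside $H$ is scanned once, with its distance as label. A node of depth $q$ that is not a guard is scanned in pass $q$, and within a pass the lines are served in their original order. There is one exception. If the successor of $x_t$ enters at the top, the rest of $X_t$ is scanned one pass sooner. We then call $X_t$ *early*.

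*The trials.* We prove by induction on $t$ that, at the start of pass $p=p_t$:

- $Q$ contains no node of $H$;
- all labels in $H$ exceed $\Lambda_t+7U$;
- each $X_s$ with $s<t$ is early exactly when trial $s$ jams.

This is clear for $t=1$.

In pass $p$, line $S_t$ puts $r$ at the bottom, and the next node put there belongs to $F_t$. In pass $p+1$, the early lines $X_s$ with $s<t$ scan their nodes of depth $p+2$. This puts at the bottom exactly those nodes of $H$ that trial $t$ deletes. Then $X_t$ puts $x_t$ at the bottom, and after that $r$ is scanned, with the node of $F_t$ behind it.

All labels now generated from $r$ lie within $U/5$ of $\Lambda_t+2U$. They are below the label of the node of $F_t$, and below the old labels of the kept nodes. The deleted nodes are already in $Q$, so they neither enter it nor reach the top. Therefore **SLF** repeats trial $t$ scan for scan, until the trial ends or first jams.

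If the trial jams, the node immediately behind $x_t$ belongs to $H$. If it is clean, that node belongs to $L_t$, because the nodes of $F_t$ at depth $p+1$ are sinks. Until pass $p_{t+1}$, all labels in $H$ are at least $\Lambda_t+1.8U$. In pass $p+2$, the successor of $x_t$ gets a label within $U/10$ of $\Lambda_t+U$. So it enters at the top exactly when trial $t$ jams.

The lines $X_s$ with $s<t$ that are not early act on $H$ in pass $p+2$, after the trial. From then until pass $p_{t+1}$, no arc into $H$ is examined. In each pass of this period, the topologically first node of $H$ in $Q$ is scanned and does not return. After $h$ passes no node of $H$ remains in $Q$. Since $\tau\ge h+3$ and $\Lambda_t+1.8U>\Lambda_{t+1}+7U$, the induction is complete. In particular, every clean trial is performed in full. □

**Proof of Lemma 3:** Put $q=2j$, and describe a subset by choice bits $\xi_1,\ldots,\xi_q$. The subset can be checked by adding column by column, reading one bit at a time and remembering a running count of size $O(j)$.

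This gives an acyclic branching program with nodes $w_1,\ldots,w_s$ in topological order, where $s=O(j^3)$. Each arc carries a literal in a choice bit or an instance bit. A node has at most two outgoing arcs, and two such arcs carry opposite literals. The true literals lead from $w_1$ to the sink $w_s$ exactly when the subset has sum $b$. By padding, assume that $s\ge3$ and that the arcs are numbered by integers $e\le s$.

The network has the nodes $w_l$, a *switch* $z_e$ for each arc $e$, and further nodes $u_0,\ldots,u_q$, $y_1,y_1',\ldots,y_q,y_q'$, $c$ and $f$. Its root is $u_0$. For convenience, call $-d_{uv}$ the *delay* of an arc and $-d_v$ the *stamp* of a node. A node accepts an offer larger than its stamp. It enters at the top if its stamp is at least that of the top node. Put
$$D_i=14s\,2^{q-i}-2s,\qquad\text{so that}\qquad D_q=12s,\quad D_{i-1}=2D_i+2s.$$
The arcs are given in Table 2, with switches listed in increasing order of $e$.

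| Node | Successors in order (delays in parentheses) |
|---|---|
| $u_{i-1}$ | $y_i'$ $(1)$; $y_i$ $(2)$ |
| $y_i$ | $z_e$ $(e)$ for each $e$ carrying $\xi_i$; $u_i$ $(s+1)$ |
| $y_i'$ | $z_e$ $(D_i+e)$ for each $e$ carrying $\neg\xi_i$; $u_i$ $(D_i+s+1)$ |
| $u_q$ | $c$ $(1)$; $w_1$ $(2)$ |
| $c$ | $f$ $(3s)$; $w_l$ $(3s+3l)$ for $l=1,\ldots,s$ |
| $w_l$ | $z_e$ $(1)$ for each $e$ leaving $w_l$ |
| $z_e$ | the head $w_l$ of $e$ ($1$ if $l<s$, and $-3s$ if $l=s$) |

Table 2: The network $M_j$ before scaling

The trial deletes the switches whose instance literals are false. A *call* of $u_i$ starts with a scan of $u_i$. It lasts until all nodes subsequently put at the top have been scanned.

Consider a call that starts with stamp $t$. Assume that all other stamps are below $t$, and that the stamp of $w_s$ is below $t-3s$. Assume also that $Q$ consists of the switches made false by some assignment of $\xi_1,\ldots,\xi_i$, together with some nodes $y_l'$ with $l\le i$. We claim that the call jams exactly when this assignment extends to a solution. We claim further that a call which does not jam

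- scans $u_q$ exactly $2^{q-i}$ times;
- creates no stamp above $t+D_i-5s$;
- leaves every switch with an offer that its successor would refuse.

First let $i=q$. The nodes $c$ and $w_1$ enter with stamps $t+1$ and $t+2$. A switch can now enter $Q$ only if its literal is true. So the algorithm follows the path of true literals, with increasing stamps at most $t+2s$ and with $c$ waiting behind. If this path leads to $w_s$, the last offer lies between $t+3-3s$ and $t-s$. It is accepted, and it is below the stamp of $c$. The trial jams.

Otherwise $c$ is scanned next. It puts $f,w_1,\ldots,w_s$ at the top in turn, each with a new largest stamp. When $w_l$ is then scanned, its switches get the stamp $t+2+3s+3l$. At most one of them enters $Q$, and it goes to the top, above $w_{l-1}$ or $f$. The offer of any of these switches is at most $t+3+3s+3l$. This is less than the stamp of every $w_{l'}$ with $l'>l$, so it is refused. No stamp exceeds $t+7s$, and the claim holds for $i=q$.

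Now assume the claim for $i$, and consider a call of $u_{i-1}$ with stamp $t$. The nodes $y_i'$ and $y_i$ enter at the top. The scan of $y_i$ puts at the top the switches made false by $\xi_i=0$, and then $u_i$ with stamp $t+s+3$. The assumptions hold for this call of $u_i$. If it does not jam, all stamps afterward are at most $t+D_i-4s+3$, and the switches of $y_i$ are scanned without effect.

Next $y_i'$ is scanned. All its offers exceed the existing stamps. It puts at the top the switches made false by $\xi_i=1$, and then $u_i$ with stamp $t+D_i+s+2$. The assumptions hold again. If this second call does not jam, its stamps are at most
$$t+2D_i-4s+2\le t+D_{i-1}-5s,$$
and the switches of $y_i'$ are scanned without effect. This proves the claim. The case $i=0$ gives the stated behavior of the trial.

Up to the first jam, every comparison above is between distinct integers or involves an infinite label. Every finite label is the length of a path with fewer than $|M_j|$ arcs. So changing each length by at most $1/(2|M_j|)$ affects no comparison. Dividing all lengths by $7s4^j$ puts them in $[-1,1]$, and gives $\theta_j=4^{-j}/(14s|M_j|)$. □

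**Proof of Lemma 4:** Fix a stage $j$ and drop it from the subscripts. We first solve a modular subset sum problem one block of bits at a time, in the manner of Wagner [11] and of Flaxman and Przydatek [5].

For $l=0,1,2,3$, routine $l$ receives $(2j+1)^l$ integers and an integer $b$. It seeks a nonempty subset with sum $b$ modulo $2^{lj}$. Routine 0 returns its only number. Routine $l\ge1$ splits its numbers into $2j+1$ equal blocks. It applies routine $l-1$ to the first block with right side $b$, and to the other blocks with right side 0.

The first subset, together with any selection of the other $2j$ subsets, now has the correct sum modulo $2^{(l-1)j}$. Correcting the next $j$ bits is an instance of $SS_j$. A solution, if one exists, is found with the oracle by replacing the items by zero one at a time.

Suppose the input integers are independent and uniform modulo $8^j$. The subsets returned by routine $l-1$ are nonempty and disjoint, and they depend only on the lowest $(l-1)j$ bits. So, given those bits, the items and the right side of the new instance are independent and uniform modulo $2^j$. The $4^j$ selections succeed with probability $2^{-j}$ each, and these events are pairwise independent. By Chebyshev's inequality, all of them fail with probability at most $2^{-j}$. Hence, for each $b$, routine 3 fails with probability at most $(2j+1)^32^{-j}$. This is at most $1/16$ for $j\ge j_0$.

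Let a group have gains $y,x_1,\ldots,x_B$. Apply routine 3 to the integers $\lfloor x_i/\rho\rfloor$ with $i\le(2j+1)^3$. Call the group *regular* if

(i) none of these $x_i$ is within $2\varepsilon$ of a multiple of $\rho$, and

(ii) the routine succeeds for at least half of the residues $b$ modulo $8^j$.

If the $x_i$ were exactly uniform modulo 1, (i) would fail with probability at most $4B\varepsilon/\rho\le1/8$. By Markov's inequality, (ii) would also fail with probability at most $1/8$. By the choice of $\eta$, the true joint distribution modulo 1 is within total variation distance $1/8$ of the uniform one. So the group is regular with probability at least $1/2$. Regularity is independent of $y$.

Fix the $x_i$ of a regular group. For each successful $b$, let $\zeta_b$ be the total gain of the subset found. Then $|\zeta_b|\le B+1$, and $\zeta_b$ differs by an integer from a number in $[b\rho,(b+B)\rho)$. Any real number is therefore within $\gamma$ of $\zeta_b$ for at most $B+1$ residues $b$. So the set $E$ of reals within $\gamma$ of some $\zeta_b$ has measure at least
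$$\frac{1}{2\rho}\cdot\frac{2\gamma}{B+1}=\Omega(J^{-2}).$$

For an integer $i$ with $|i|\le J$, let $c_i$ be the total gain of the first $|i|$ coarse diamonds having the sign of $i$. Then $|c_i-i|\le1/100$. For a target $t$, the set $t-E$ lies in $[-J,J]$. Hence, for some $i$, the set $t-c_i-E$ meets $[-3/4,3/4]$ in measure $\Omega(J^{-3})$. On this interval $y$ has density at least $1/3$.

Thus, with probability $\Omega(J^{-3})$, the group is regular and
$$|y+c_i+\zeta_b-t|\le\gamma\quad\text{for some }i\text{ and }b. \tag{4}$$
The groups are independent, and there are $2^{O(k)}$ pairs $(j,t)$. So we can take $K=O(kJ^3)$ such that, with probability at least $1-2^{-k}$, every pair has a regular group satisfying (4). This event does not involve the estimates.

The algorithm considers each group, each $i$, and each of the $O(B)$ residues $b$ for which $b\rho$ lies, modulo 1, within $(B+2)\rho$ of the estimate of $t-y-c_i$. It runs routine 3 on the estimates of the gains $x_1,x_2,\ldots$, divided by $\rho$ and rounded down. If the routine succeeds, the algorithm lists the setting that turns on the subset found, the diamond with gain $y$, and the coarse diamonds of $c_i$. At most $B+1+J\le2J$ diamonds are on.

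For a regular group, (i) ensures that the routine receives the true integers. The estimate of $t-y-c_i$ is wrong by at most $2\varepsilon(J+1)\le\rho$, so the residue $b$ in (4) is among those tried. The list therefore contains a setting with value within $\gamma$ of $t$. □

## References

[1] D. P. Bertsekas. A simple and fast label correcting algorithm for shortest paths. *Networks*, 23:703–709, 1993.

[2] D. P. Bertsekas, F. Guerriero, and R. Musmanno. Parallel asynchronous label-correcting methods for shortest paths. *Journal of Optimization Theory and Applications*, 88:297–320, 1996.

[3] Z.-L. Chen and W. B. Powell. A note on Bertsekas' small-label-first strategy. *Networks*, 29:111–116, 1997.

[4] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

[5] A. D. Flaxman and B. Przydatek. Solving medium-density subset sum problems in expected polynomial time. In *Proceedings of STACS*, 2005.

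[6] D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27:222–224, 1941.

[7] U. Meyer. Average-case complexity of single-source shortest-paths algorithms: lower and upper bounds. *Journal of Algorithms*, 48:91–134, 2003.

[8] U. Meyer, A. Negoescu, and V. Weichert. New bounds for old algorithms: on the average-case behavior of classic single-source shortest-paths approaches. In *Proceedings of TAPAS*, 2011.

[9] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2023.

[10] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[11] D. Wagner. A generalized birthday problem. In *Proceedings of CRYPTO*, 2002.
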